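# A Direct Convergence Proof for Recursive Estimation of Controlled Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary convergence proof for the estimator that Frankpitt and Baras combine with a risk-sensitive controller. It uses no Poisson equation, no invariant measure for the filter, and no general theorem of stochastic approximation. Their theorem is false as printed, and three examples show which corrections it needs. We prove the corrected theorem on the whole domain of attraction of the true model, with convergence to the model itself and an exponentially small probability of failure.

## 1 Introduction

Frankpitt and Baras [6] control an unknown hidden Markov model by a randomized policy while estimating it with the fixed-lag recursion of Krishnamurthy and Moore [11]. Their main result, Theorem 4 of [6], assumes primitive matrices and a policy that gives every input positive probability. It asserts that estimates started at time $n$ in any compact set converge to a prescribed small neighborhood of the true parameter, except with probability $O(\sum_{k>n}k^{-1-\lambda})$, for some $\lambda\in[1/2,1]$.

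That statement cannot be proved as it stands, because it is false. The estimates must start in a domain of attraction, the model must be identifiable, the smoothing lag must be long enough, and the filter must be able to forget its initial condition. We prove the theorem with these corrections and a stronger conclusion, and we show that none of the four can simply be omitted.

The proof outlined in [6] applies the theory of Benveniste *et al.* [2]. This requires regular solutions of a Poisson equation for a Markov chain whose state includes the filter. The supporting potential theory is the subject of [7]. Frankpitt's dissertation [5] gives a stochastic approximation proof for a version with decaying randomization. (We have not examined the hypotheses of [5] and [7], and our counterexamples concern [6].) Karmakar and Bhatnagar [10] obtain exponential bounds for general recursions, but assume regular solutions of the Poisson equation. Tadić [14] treats a different, uncontrolled estimator that propagates the derivative of the filter.

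Our proof compares the algorithm with a frozen copy of itself over a window of fixed length, and then applies a martingale inequality. Stability of the averaged equation follows from a telescoping sum. The ingredients have precedents. Freezing the parameter is a standard averaging device [12], used recently by Li, Luo and Zhang [13] under a global monotonicity assumption. The coupling of conditional chains and the expansion of the score come from Baum and Petrie [1] and Douc *et al.* [4]. The forgetting condition is Kaijser's [9], and the final step follows Borkar's lock-in argument [3]. Our contribution is to combine these into a short, complete proof for this estimator. We take for granted only the Azuma–Hoeffding inequality and textbook facts about finite Markov chains and differential equations.

Sections 2 and 3 specify the controller and the estimator. Section 4 contains the theorem, its proof and the examples. Section 5 records what is left open. We first fix notation.

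The state $x_k$, input $u_k$ and output $y_k$ take finitely many values. A model consists of transition matrices $A_u$ and an output matrix $B$. Its parameter $\theta\in\mathbb R^d$ lists the entries that are positive in the true model $\theta^0$. The other entries are held at zero, since the recursion in [6] divides by every entry that it estimates. Let $\Theta$ be the set of positive parameters with unit row sums, and let $\Pi$ be the orthogonal projection onto its tangent space $\mathcal T$. Gradients are taken in $\mathcal T$. Quotients and powers of vectors are taken entrywise.

The datum at time $k$ is $v_k=(u_{k-1},y_k)$, and $\mathcal F_k$ is generated by the states and data up to time $k$. Put
$$M_\theta(u,y)_{ij}=A_{u;ij}B_{jy}.$$
From state $i$ with input $u$, the plant moves to $j$ and emits $y$ with probability $M_{\theta^0}(u,y)_{ij}$. Let $\chi_k\in\{0,1\}^d$ mark the two entries used in step $k$, namely $A_{u_{k-1};x_{k-1}x_k}$ and $B_{x_ky_k}$.

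Given the data and nonnegative weights $\alpha,\beta$, the *path law* on $[s,t]$ gives $(x_s,\dots,x_t)$ a probability proportional to
$$\alpha(x_s)\prod_{l=s+1}^{t}M_\theta(v_l)_{x_{l-1}x_l}\ \beta(x_t),\tag{1}$$
provided the total weight is positive. We write $\langle\cdot\rangle_{s,t}$ for its expectation when $\alpha=\beta=1$. Restricting a path law to a subinterval changes only the two weights.

## 2 Controller Architecture

The controller stores the buffer $b_k=(v_{k-\Delta},\dots,v_k)$ and draws $u_k$ from a distribution $\mu_{\theta_k}(b_k)$, where $\theta_k$ is the current estimate. We assume:

**(H1)** The matrices $A_u$ are primitive. The probabilities $\mu_\theta(b)\{u\}$ are positive and locally Lipschitz in $\theta$.

The Lipschitz condition is vacuous for policies that depend on the buffer alone, as in condition (13) of [6]. For adaptive policies it supplies the Lipschitz dependence that the argument of [6] also requires.

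Throughout, $\Theta$ may be replaced by a convex open neighborhood of $\theta^0$. This covers the randomized risk-sensitive controller whenever its best input at $\theta^0$ is unique for each buffer. The costs being compared are continuous in $\theta$, so that policy is constant near $\theta^0$.

In the *frozen system* the estimate is held at $\theta$, while the plant still obeys $\theta^0$. Then $(x_k,b_k)$ is a finite Markov chain. By (H1), it can reach a prescribed hidden state in a fixed number of steps and then follow a prescribed path that overwrites the buffer. This is Doeblin's condition, so the chain converges geometrically to a unique stationary law, uniformly for $\theta$ in compact sets. Write $\mathbf E^\theta$ for expectation under its two-sided stationary version. The finite-dimensional distributions are continuous in $\theta$.

The policy does not see the hidden path, so its factors cancel in Bayes' formula. Hence, in the stationary system:

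**(B)** Given the data up to time $t$, with or without $u_t$, the conditional law of $(x_s,\dots,x_t)$ is a path law with parameter $\theta^0$ and $\beta=1$.

## 3 Estimator Architecture

The estimator carries a filter $\alpha_k$ for $x_{k-\Delta-1}$, updated by
$$\alpha_{k+1}\propto\alpha_kM_{\theta_k}(v_{k-\Delta}).$$
Let $\zeta_k$ be the mean of $\chi_{k-\Delta}$ under the path law on $[k-\Delta-1,k]$ with parameter $\theta_k$ and weights $\alpha_k$ and $1$. This vector collects the smoothed densities called $\zeta$ and $\gamma$ in [6], each paired with the datum of its own time step. Their running averages, called $Z$ and $\Gamma$ there, form one vector $Z$ here. For $k>\Delta+1$ the recursion is
$$Z_{k+1}=Z_k+\frac{\zeta_k-Z_k}{k-\Delta},\qquad
\theta_{k+1}=\theta_k+\frac1k\,R(\theta_k,Z_{k+1})^{-1}\,\Pi(\zeta_k/\theta_k),\tag{2}$$
where $R(\theta,Z)=\Pi\operatorname{diag}(Z/\theta^2)$ is symmetric and positive definite on $\mathcal T$. With $q=\theta^2/Z$, the entries of $R^{-1}\Pi(\zeta/\theta)$ in any one row are
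$$q_i\Big(\frac{\zeta_i}{\theta_i}-\frac{\sum_jq_j\zeta_j/\theta_j}{\sum_jq_j}\Big),$$
which are formulas (11) and (12) of [6]. Any rule may be used when a step would leave $\Theta$. On the event that we construct, no such step occurs.

An initial state $X=(x_n,b_n,\alpha_n,Z_n)$ is *admissible* if the normalizing constants of the filter and smoother almost surely never vanish, so that the algorithm is defined. This depends only on patterns of zeros. If $B$ is positive, every $X$ is admissible.

Put $\phi=(\theta,Z)\in\mathcal D=\Theta\times(0,\infty)^d$. On compact subsets of $\mathcal D$, the recursion reads
$$\phi_{k+1}=\phi_k+\frac1kG(\phi_k,\zeta_k)+O(k^{-2}),\qquad
G(\phi,\zeta)=\big(R(\phi)^{-1}\Pi(\zeta/\theta),\ \zeta-Z\big).\tag{3}$$
The function $G$ is smooth, and affine in $\zeta$. The averaged equation is
$$\dot\phi=h(\phi):=G(\phi,z(\theta)),\qquad 
z(\theta)=\lim_{L\to\infty}\mathbf E^\theta\langle\chi_{-\Delta}\rangle_{-L,0}.\tag{4}$$

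Finally, let $p^L_\theta(y)$ be the probability that model $\theta$ assigns to $y_0=y$, given a uniform state at time $-L$, the data $v_{-L+1},\dots,v_{-1}$ and the input $u_{-1}$. The Fisher information per observation is the operator on $\mathcal T$
$$\mathcal I=\lim_{L\to\infty}\mathbf E^{\theta^0}\Big[\nabla\log p^L_\theta(y_0)\,\nabla\log p^L_\theta(y_0)^{\top}\big|_{\theta=\theta^0}\Big].$$
Both limits are shown to exist below.

## 4 Convergence of Estimates

We replace primitivity of $B$ by Kaijser's condition, which also makes sense when $B$ is not square.

**(H2)** There is a word $w=w_1\cdots w_r$ of data such that the positive entries of $W=M_\theta(w_1)\cdots M_\theta(w_r)$ form a nonempty rectangle $S\times S'$.

This does not depend on $\theta\in\Theta$. It follows from (H1) if $B$ has a positive column $y$, by repeating one pair $(u,y)$. It also holds, with $r=1$, if some $A_u$ is positive.

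Let $P_{n,X,a}$ be the law of the algorithm started at time $n>\Delta+1$ from the state $X$ and the estimate $a$.

**Theorem 1.** *Assume (H1) and (H2). There are constants $C_0$ and $\rho_0<1$, depending only on $\theta^0$ and $\min_{b,u}\mu_{\theta^0}(b)\{u\}$, such that if*
$$\lambda_{\min}(\mathcal I)>C_0\rho_0^{\Delta},\tag{5}$$
*then the following hold.*

*(i) The point $\phi^0=(\theta^0,z(\theta^0))$ is an asymptotically stable equilibrium of (4). Its domain of attraction $\mathcal A$ is open and contains $(\theta^0,Z)$ for every $Z>0$.*

*(ii) For every compact $Q\subset\mathcal A$ there are $C,c>0$ such that, for all $n$, all $a$ and all admissible $X$ with $(a,Z_n)\in Q$,*
$$P_{n,X,a}\{\theta_k\to\theta^0\}\ge1-Ce^{-cn}.\tag{6}$$

For a given finite-memory policy with nonsingular $\mathcal I$, condition (5) holds for every large enough $\Delta$. Since $\sum_{k>n}k^{-2}\ge1/(n+1)$, the bound (6) implies the bound of [6] for all neighborhoods of $\theta^0$ and all $\lambda\in[1/2,1]$ at once.

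The proof has two parts: the iterates follow (4), and (4) is stable. The constants $C,c>0$ and $\rho<1$ may change from line to line. They are uniform on compact sets of parameters.

### 4.1 The iterates follow the averaged equation

Fix a compact set of parameters, and choose $\kappa\in(0,1)$ such that the positive entries of $W$ are at least $\kappa$ on it. Put $\tau(s,t)=(1-\kappa)^m$, where $m$ is the largest number of disjoint occurrences of $w$ in $v_{s+1},\dots,v_t$.

**Lemma 1.** *Let $s\le l\le t$. In (1), changing $\alpha$ changes the law of $(x_l,\dots,x_t)$ by at most $\tau(s,l)$ in total variation. Changing $\beta$ changes the law of $(x_s,\dots,x_l)$ by at most $\tau(l,t)$. In a frozen system, from any initial state,*
$$\mathbf E\,\tau(s,t)\le C\rho^{t-s}.$$
*These constants depend on the policy and on $\Delta$ only through a lower bound for the input probabilities.*

*Proof.* Under (1) the hidden path is a Markov chain whose transitions do not involve $\alpha$. At the start of an occurrence of $w$ it is at some $i\in S$. It ends that occurrence at $j\in S'$ with probability
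$$\frac{W_{ij}\beta'(j)}{\sum_{j'\in S'}W_{ij'}\beta'(j')}\ \ge\ \kappa\,\frac{\beta'(j)}{\sum_{j'\in S'}\beta'(j')},$$
where $\beta'(j)$ is the total weight of the continuations from $j$. The right side does not depend on $i$. So two copies with different $\alpha$ can be merged with probability at least $\kappa$ at each occurrence. This proves the first claim, and reversing time proves the second.

By (H1), there is a block length such that in each block, whatever the past, the plant moves into $S$ and then produces $w$ with probability at least $c$. Each complete block therefore contributes a factor of at most $1-c\kappa$ to $\mathbf E\tau(s,t)$. ∎

Enlarging $L$ in (4) changes only the weight at time $-L$. Hence $z(\theta)$ exists, and its $L$-th approximation has error at most $C\rho^L$.

**Lemma 2.** *Start the system at time $s$ from an admissible state. Drive the controller, filter and smoother by any adapted parameters $\theta_s,\dots,\theta_{s+\ell}$, $\ell\ge1$, that lie within $\delta$ of $\theta$, all in a fixed compact set. Then*
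$$|\mathbf E\,\zeta_{s+\ell}-z(\theta)|\le C(\rho^\ell+\ell\delta).$$

*Proof.* Put $t=s+\ell$. Unrolling the filter shows that $\zeta_t$ is the mean of $\chi_{t-\Delta}$ under a law of the form (1) on $[s-\Delta-1,t]$, in which each factor uses one of the $\theta_k$. Replacing them all by $\theta$ multiplies each path weight by a factor between $e^{-C\ell\delta}$ and $e^{C\ell\delta}$. This changes the bounded vector $\zeta_t$ by at most $C\ell\delta$. Next, replacing $\theta_k$ by $\theta$ in the policy changes the law of the data by at most $C\ell\delta$, as one sees by coupling the inputs one at a time. So we may assume that the system is frozen.

We may also assume $\ell\ge2\Delta+2$. Put $s'=s+\lfloor\ell/2\rfloor$. By Lemma 1,
$$\mathbf E\,\big|\zeta_t-\langle\chi_{t-\Delta}\rangle_{s',t}\big|\le C\,\mathbf E\,\tau(s',t-\Delta-1)\le C\rho^\ell .$$
The bracket depends only on the data after time $s'$, whose law is within $C\rho^\ell$ of the stationary law. Its stationary mean is within $C\rho^\ell$ of $z(\theta)$. ∎

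Apply Lemma 2 to the constant sequence $\theta'$, comparing it once with $\theta$ and once with itself. This gives
$$|z(\theta)-z(\theta')|\le C(\rho^\ell+\ell|\theta-\theta'|)\qquad\text{for every }\ell\ge1 .$$
Choosing $\ell$ of order $\log(1/|\theta-\theta'|)$, we find that on compact sets $h$ has a nondecreasing modulus of continuity $\omega$ with $\omega(\delta)=C\delta\log(1/\delta)$ for small $\delta$.

This is enough for Osgood's form of the Gronwall argument. Suppose that a bounded function $f\ge0$ satisfies
$$f(t)\le\varepsilon+\int_0^t\omega(f(s))\,ds\tag{7}$$
on an interval of length at most $T$. The right side $F$ obeys $F'\le\omega(F)$, so $\int_\varepsilon^{F(t)}d\delta/\omega(\delta)\le T$. Since $\int_0d\delta/\omega(\delta)=\infty$, it follows that $f$ is uniformly small when $\varepsilon$ is small. In particular, solutions of (4) are unique and depend continuously on their initial values.

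Put $t_m=\sum_{k=n}^{m-1}1/k$.

**Lemma 3.** *Let $K\subset\mathcal D$ be compact, let $\varepsilon>0$, and let $\sigma$ be the first $k\ge n$ with $\phi_k\notin K$. For any admissible start, outside an event of probability at most $Ce^{-cn}$,*
$$\Big|\phi_{m'}-\phi_m-\sum_{k=m}^{m'-1}\frac{h(\phi_k)}k\Big|\le\varepsilon(1+t_{m'}-t_m)\quad\text{for all integers } n\le m\le m'\le\sigma.\tag{8}$$

*Proof.* We will fix $\ell$ and then take $n$ large. Smaller $n$ are absorbed in $C$. If $\phi_j\in K$, the next $\ell$ iterates stay within $C\ell/n$ of $\phi_j$, and so within a fixed compact neighborhood of $K$.

For $k\ge n+\ell$ put $j=k-\ell$ and
$$\xi_k=G(\phi_j,\zeta_k)-G\big(\phi_j,\mathbf E[\zeta_k\mid\mathcal F_j]\big)$$
if $j<\sigma$, with $\xi_k=0$ otherwise. For $n+\ell\le k<\sigma$, Lemma 2 with $\theta=\theta_j$ gives
$$|G(\phi_k,\zeta_k)-h(\phi_k)-\xi_k|\le C(\rho^\ell+\ell^2/n)+\omega(C\ell/n).$$
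Fix $\ell$ so that this is at most $\varepsilon$ for all large $n$.

The vector $\xi_k$ is bounded and $\mathcal F_k$-measurable. Since $G$ is affine in $\zeta$, we have $\mathbf E[\xi_k\mid\mathcal F_{k-\ell}]=0$. Thus $\sum\xi_k/k$ splits into $\ell$ martingales, one for each residue of $k$ modulo $\ell$.

The maximal Azuma–Hoeffding inequality [8] states that a real martingale started at zero, with increments bounded by constants $c_k$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2\sum c_k^2))$. Here $\sum c_k^2\le C/n$. Applying the inequality to each coordinate of each martingale shows that, outside an event of probability $Ce^{-cn}$, all partial sums of $\sum\xi_k/k$ have norm at most $\varepsilon/4$.

The first $\ell$ steps and the remainders in (3) contribute at most $C\ell/n\le\varepsilon/2$ in total. Summing (3) gives (8). ∎

### 4.2 The averaged equation is stable

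*Proof of Theorem 1(i).* By (B) and Lemma 1, $z(\theta^0)=\mathbf E^{\theta^0}\chi_0$. This vector is positive by (H1), so $\phi^0\in\mathcal D$. Let $\theta=\theta^0+e$ range over a small closed ball.

Let $g_l=\Pi(\chi_l/\theta)$, the gradient of the logarithm of the $l$-th factor in (1). Fix $L$. The revisions caused by the newest datum are
$$d_0=\langle g_0\rangle_{-L,0},\qquad d_i=\langle g_{-i}\rangle_{-L,0}-\langle g_{-i}\rangle_{-L,-1}\quad(1\le i<L).$$
We write $d_{i,\theta}(y)$ to show the dependence on $\theta$ and on $y_0=y$. We set it to zero when $p^L_\theta(y)=0$, a condition that does not depend on $\theta$. The newest datum changes only the weight at time $-1$, so Lemma 1 gives
$$|d_0|\le C,\qquad|d_i|\le C\tau(-i,-1)\quad(i\ge1).\tag{9}$$

The revisions satisfy three identities:
$$\sum_{i<L}d_i=\nabla\log p^L_\theta(y_0),\qquad
\sum_yp^L_\theta(y)\,d_{i,\theta}(y)=0,\qquad
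\lim_{L\to\infty}\sum_{i\le\Delta}\mathbf E^\theta d_i=\Pi\big(z(\theta)/\theta\big).\tag{10}$$
For the first, $p^L_\theta(y_0)$ is the ratio of the total path weights on $[-L,0]$ and $[-L,-1]$, and the logarithmic gradient of a total weight is $\sum_l\langle g_l\rangle$. The second is the tower property when $i\ge1$. When $i=0$ it follows by differentiating $\sum_{y,x'}M_\theta(u,y)_{xx'}=1$. For the third, stationarity gives $\mathbf E^\theta\langle g_{-i}\rangle_{-L,-1}=\mathbf E^\theta\langle g_{-i+1}\rangle_{-L+1,0}$, so the sum telescopes in the limit.

By (B) and Lemma 1, the true conditional law of $y_0$, given the earlier data and $u_{-1}$, is within $\tau(-L,-1)$ of $p^L_{\theta^0}$. We use the second identity in (10), and then the first along the segment from $\theta^0$ to $\theta$, to obtain
$$\mathbf E^\theta d_i=\mathbf E^\theta\sum_y\big(p^L_{\theta^0}-p^L_\theta\big)(y)\,d_{i,\theta}(y)+O(\rho^L)
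=-\sum_{j<L}J^L_{ij}(\theta)\,e+O(\rho^L),\tag{11}$$
where
$$J^L_{ij}(\theta)=\int_0^1\mathbf E^\theta\sum_yp^L_{\theta^0+te}(y)\,d_{i,\theta}(y)\,d_{j,\theta^0+te}(y)^{\top}\,dt .$$

Each $J^L_{ij}$ is continuous in $\theta$, since it involves only finitely many data. Put $m=\max(i,j)$. By (9), $|J^L_{ij}|\le C\rho^{m}$. Replacing $L$ by $L'>L$ changes $p^L$ by at most $\tau(-L,-m-1)$. It changes $d_i$ and $d_j$ by at most $C\tau(-L,-m-1)$ wherever $p^{L'}(y)>0$. Hence $J^L_{ij}$ converges uniformly to a continuous limit $J_{ij}$.

Letting $L\to\infty$ in (11), with dominated convergence, the third identity in (10) becomes
$$\Pi\big(z(\theta)/\theta\big)=-J(\theta)e,\qquad J=\sum_{i\le\Delta}\ \sum_{j\ge0}J_{ij},\tag{12}$$
and $J$ is continuous.

At $\theta^0$ we have $\mathbf E^{\theta^0}d_id_j^\top=J^L_{ij}(\theta^0)+O(\rho^L)$. By the first identity in (10), $\mathcal I$ therefore exists and equals the full sum $\sum_{i,j\ge0}J_{ij}(\theta^0)$. Consequently
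$$|J(\theta^0)-\mathcal I|\le\sum_{i>\Delta}\sum_{j\ge0}C\rho^{\max(i,j)}\le C_0\rho_0^\Delta .$$
This defines $C_0$ and $\rho_0$. They come from Lemma 1 at the single parameter $\theta^0$, so they have the stated dependence. Under (5), the quadratic form of $J(\theta^0)$ is positive definite.

By (12), equation (4) near $\theta^0$ is
$$\dot e=-R(\phi)^{-1}J(\theta)e,\qquad\dot Z=z(\theta)-Z .$$
Put $V=e^\top R(\phi^0)e$. Then $\dot V=-2e^\top R(\phi^0)R(\phi)^{-1}J(\theta)e$. The matrix in this expression tends to $J(\theta^0)$ as $\phi\to\phi^0$, so $\dot V\le-cV$ near $\phi^0$.

Take $r$ small, and then $r'$ so small that $V\le r'$ implies $|z(\theta)-z(\theta^0)|<r$. The neighborhood $\{V\le r',\ |Z-z(\theta^0)|\le r\}$ is forward invariant. In it $e\to0$, and hence $Z\to z(\theta^0)$. This is asymptotic stability. It implies, as usual, that $\mathcal A$ is open and that attraction is uniform on compact subsets of $\mathcal A$. Finally, a solution that starts at $(\theta^0,Z)$ keeps $e=0$, so it converges to $\phi^0$. ∎

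*Proof of Theorem 1(ii).* Enlarge $Q$ so that it contains a ball about $\phi^0$. The forward orbits from $Q$ form a compact subset of $\mathcal A$. Let $K\subset\mathcal A$ be a compact neighborhood of that set. Take any $\gamma>0$ so small that $Q$ contains the closed $\gamma$-ball about $\phi^0$ and $K$ contains the $\gamma$-neighborhood of the orbits. Choose $T$ so that every solution from $Q$ stays within $\gamma/2$ of $\phi^0$ from time $T$ on.

Suppose that (8) holds and that $\phi_m\in Q$ with $m<\sigma$. Compare the solution started at $\phi_m$ with the step function equal to $\phi_k$ on $[t_k-t_m,\,t_{k+1}-t_m)$. Up to time $\min(2T+1,\,t_\sigma-t_m)$, their distance satisfies (7) with constant term $\varepsilon(2T+2)+C/n$. For small $\varepsilon$ and large $n$, the distance is therefore at most $\gamma/2$.

It follows that the iterates do not leave $K$ during this stretch, and that those with $T\le t_k-t_m\le2T+1$ lie within $\gamma$ of $\phi^0$. The first of them lies in $Q$ and has $t_k-t_m\le T+1$, so we can repeat the argument from it. By induction and Lemma 3,
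$$P_{n,X,a}\Big\{\sigma=\infty,\ \limsup_k|\phi_k-\phi^0|\le\gamma\Big\}\ge1-Ce^{-cn}.\tag{13}$$
Increasing $C$ covers small $n$.

Now apply (13) at a later time $n'$, with $K$ in place of $Q$ and any small $\gamma'$ in place of $\gamma$. By the Markov property,
$$P_{n,X,a}\Big\{\sigma=\infty,\ \limsup_k|\phi_k-\phi^0|>\gamma'\Big\}\le C'e^{-c'n'} .$$
Let $n'\to\infty$ and then $\gamma'\to0$. We conclude that $\phi_k\to\phi^0$ almost surely on $\{\sigma=\infty\}$, and (13) gives (6). ∎

### 4.3 Why the printed statement must be corrected

Each example has a single input and primitive square matrices $A$ and $B$, so it satisfies the hypotheses of Theorem 4 of [6].

**Example 1: the starting point and identifiability.** Suppose that two distinct plants generate the same law of data from suitable initial hidden states. Estimates started at the same $a$ then have the same law for both plants. They cannot converge to each of two disjoint closed neighborhoods with probability tending to one. Relabeling the states of a positive, asymmetric model gives such a pair. Hence the assertion for arbitrary compact sets is false, whatever rule is used at the boundary of $\Theta$.

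If $B$ is positive with identical rows, all positive matrices $A$ generate the same data. The two plants can then be arbitrarily close, so even the local assertion fails without an identifiability condition.

**Example 2: the lag.** Fix $\Delta$ and put $q=\Delta+2$. From state $0$ the plant follows the cycle $0,1,\dots,q,0$ with probability $p\in(0,1)$, and otherwise the cycle $0,1',\dots,(q+1)',0$. Outputs carry the same names as states. State $0$ emits every symbol other than $0$ and $1$ with positive probability. State $q$ emits $1$, and all other states emit $0$.

Both matrices are irreducible. The graph of $A$ has cycles of lengths $q+1$ and $q+2$, and that of $B$ has cycles of lengths $2$ and $3$, so both are primitive. Visits to $0$ are observed, which gives (H2). Each choice of cycle is revealed $q$ steps later. Thus all random choices are observed, and $\mathcal I$ is nonsingular.

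However, the first $\Delta+1$ outputs after a visit to $0$ are the same on both cycles. In row $0$ of $A$, the vector $\zeta_k$ is therefore proportional to $\theta_k$, and the update (2) vanishes. The estimate of $p$ never moves, under any boundary rule that acts row by row.

**Example 3: forgetting.** This example is in the spirit of Kaijser's [9]. Number the states $(b,s)\in\{0,1\}^2$ from $1$ to $4$ in lexicographic order. The plant moves from $(b,s)$ to $(b',s+b'\bmod2)$, where $b'$ is a fair bit. States with $b=0$ emit $1$ or $3$, and states with $b=1$ emit $2$ or $4$. The two probabilities are $(\frac13,\frac23)$ if $s=0$ and $(\frac23,\frac13)$ if $s=1$. Both matrices are irreducible and have a positive diagonal entry, so they are primitive.

The outputs reveal $b$ and leave two candidates for the path of $s$. From a uniform prior, the posterior weight of the wrong candidate is at most the square root of its likelihood ratio. That square root has mean $(2\sqrt2/3)^L$ after $L$ steps. Hence $\mathcal I$ equals the information of the fully observed model, which is nonsingular.

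Now start the filter at the state with the correct $b$ and the wrong $s$. For every $\Delta$, it remains wrong forever. The row of $B$ whose true value is $(\frac13,\frac23)$ then receives counts with limiting frequencies $\frac14(\frac23,\frac13)$, and $Z_k$ has a positive limit. If $\theta_k$ eventually stayed close to $\theta^0$, the increments of the first entry of that row would be $1/k$ times a bounded sequence whose averages have a positive lower limit. Their sum would diverge, which is impossible. So the conclusion fails even for $a=\theta^0$.

Theorem 1 also keeps $Z_n$ away from zero. The effective gain in (2) is $1/(kZ)$, so without such a bound a late start does not make the steps small. As $Z_n\to0$, the first step multiplies a free entry whose count is observed with certainty by a factor tending to $2-\Delta/n$. This can take the estimate out of $\Theta$ however large $n$ is.

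## 5 Conclusions and Future Work

The corrected convergence theorem rests on two calculations. Lemma 2 replaces the ergodic theory of the filter and the Poisson equation. Identity (12) replaces the second-order analysis of the likelihood, and shows how the lag affects stability. The proof of part (ii) uses (5) only through asymptotic stability, so (6) holds for every lag at which $\phi^0$ is asymptotically stable.

We have not treated models whose zero entries are unknown, or policies that are discontinuous in the estimate at $\theta^0$, as a risk-sensitive policy can be when two inputs tie. We also do not know whether (5) can be weakened to nonsingularity of $\mathcal I$ when all the matrices are positive.
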